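# Minimax Limits of Entropy as a Guarantee for Population Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy has been proposed as a stand-in for estimation error in optimize-and-estimate bandits, partly to avoid joint inclusion probabilities. We ask how much accuracy entropy can guarantee, and how the answer depends on those probabilities. Suppose $K$ of $N\ge K^5$ arms with rewards in $[0,1]$ are sampled by a design whose entropy is within $D\le K$ nats of the maximum. For estimators of the mean reward that know only first-order inclusion probabilities, the minimax absolute error is $\Theta(\sqrt{(1+D)/K})$. For estimators that know all inclusion probabilities up to order $k\ge2$, we prove the lower bound
$$\Omega\bigg(\frac1{\sqrt K}+\frac DK+\frac1k\sqrt{\frac{D}{K\log K}}\bigg),$$
and we match it up to constants for $k\le 2K^{1/15}$ and for $k=K$. In particular, pairwise inclusion probabilities improve on the sample mean by at most a factor of order $\sqrt{\log K}$, whereas the full design can improve on it polynomially.

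## 1 Introduction

An agency that audits $K$ of $N$ cases wants both to find valuable cases and to estimate the value of all of them. Chugg, Henderson, Goldin and Ho [7] observe that trading reward directly against estimator variance is awkward, because the variance involves joint inclusion probabilities. They put an entropy term in its place, estimate with first-order inclusion probabilities, and give variance bounds in which the joint probabilities do not appear.

This raises a basic question: how much accuracy does the entropy of a sampling design guarantee? The question matters once the objective includes anything beyond additive predicted reward, such as a fairness or workload penalty. Indeed, every design $P$ with full support maximizes $\mathbb E[R(S)]+\beta H(S)$ for some set function $R$, namely $R=\beta\log P$. A guarantee drawn from the entropy term alone must therefore cover every design of that entropy.

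The best such guarantee turns out to depend on the order of the joint inclusion probabilities available to the estimator. For bounded rewards and an entropy deficit $D\le K$, we contribute (i) a lower bound for every order $k$ when $N\ge K^5$, from designs in which rare, concentrated samples conceal a frequent small tilt; (ii) a matching upper bound for $k\le2K^{1/15}$, from a filtered doubly-robust estimator; and (iii) an explicit estimator that matches the lower bound when the whole design is known. We have no matching upper bound for $2K^{1/15}<k<K$. The lower bound concerns the worst design of a given entropy, so it does not say that the particular samplers of [7] are inaccurate.

### 1.1 Related Work

The optimize-and-estimate setting is due to Henderson et al. [13], and our starting point is [7]. In survey sampling, Hájek [12], Berger [2], and Brewer and Donadio [3] show that first-order probabilities nearly determine the Horvitz–Thompson variance for designs at or very near maximum entropy. De Azevedo and Gölz [8] find empirically that maximum-entropy panel selection has small worst-case variance. We allow the entropy deficit to grow with the sample size.

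The best earlier guarantee we know in that regime is $O(\sqrt{(1+D)/K})$ for the sample mean, by the change-of-measure argument of Russo and Zou [16]. We reproduce it only for comparison. Chen, Valiant and Valiant [6] compute near-optimal weighted estimators for an arbitrary known design, and ask for interpretable properties of a design that imply small error. Entropy is one such property. Aronow and Lopatto [1] treat minimax unbiased estimation of bounded totals, and Chen [5] shows that inclusion probabilities of order two do not determine limit laws. None of these works relates minimax error to entropy and order.

Our proofs adapt several existing ideas. The lower bound uses moment matching through polynomial approximation, as in Wu and Yang [20]. The upper bound combines the difference estimator [4], weak regularity [11, 18], and polynomial spectral filters [9]. The full-design estimator modifies Raj's ordered estimator [15]. Logarithmic damping of importance weights appears, in another form, in Sakhi et al. [17].

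## 2 Problem Setting

### 2.1 Designs and Entropy

As in Section 4 of [7], we fix one period and condition on its rewards. There is a set $X$ of $N$ arms, a budget $2\le K\le N$, and an unknown $r\in[0,1]^X$. The target is $\mathrm{Pop}=\sum_x r(x)$.

A *design* is a distribution $P$ on the $K$-subsets $S$ of $X$. Its *entropy deficit* is
$$\Delta(P)=\log\binom NK-H(S),$$
which is its KL divergence from simple random sampling (SRS). Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.2 Estimators of Order $k$

The inclusion probability of $I\subset X$ is $\pi(I)=\mathbb P(I\subset S)$. An *estimator of order $k$* is a possibly randomized function of $S$, the rewards on $S$, and the table $\{\pi(I):|I|\le k\}$. It may also use $N$, $K$, a bound $D$ on the deficit, and any model predictions that are held fixed as the design and rewards vary.

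The sample mean and the model-based estimator of [7] have order 0. Inverse propensity weighting (IPW) and doubly-robust (DR) estimation have order 1. An estimator of order $K$ knows the design.

### 2.3 Error

We study
$$\mathcal E_k(D)=\inf_{\widehat{\mathrm{Pop}}\text{ of order }k}\ \sup_{\Delta(P)\le D}\ \sup_{r\in[0,1]^X}\ \frac1N\,\mathbb E\big|\widehat{\mathrm{Pop}}-\mathrm{Pop}\big|.$$

We use absolute error because squared error is governed by rare failures. Take $N\ge K^5$ and $D\le K$, and run SRS on a fixed half of the arms with probability $D/K$ and on all arms otherwise. By convexity the deficit is at most $D$. Yet every estimator has worst-case squared error $\Omega(N^2D/K)$, since the other half then goes unobserved with probability at least $D/K$.

## 3 Methods

### 3.1 Masked Designs

Suppose $K\ge16$ and $N\ge K^5$. Form $L=4K^2$ disjoint *cells* of $B=\lfloor N/L\rfloor\ge4K^2$ arms each. Leftover arms have reward 0 and are never sampled. Let $\bar u$ be the uniform probability vector on the cells.

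A distribution $\Pi$ over probability vectors on the cells defines a design $P_\Pi$. Draw $\mu\sim\Pi$, draw $K$ cells independently from $\mu$, and for each draw take a uniformly random unused arm of that cell.

Let $\epsilon\le1/6$ be a positive multiple of $1/L$. Let $\mathcal Y_\pm$ be the set of labelings $y\in\{0,1\}^L$ with mean $p=\frac12\pm\epsilon$. For any $y\in\mathcal Y_+\cup\mathcal Y_-$, put
$$h=\frac{y-p}{p(1-p)},\qquad \mu_y^{+}=(1+\epsilon h)\bar u,\qquad \mu_y^{-}=(1-\epsilon h)\bar u .$$
Then $|h|\le3$, $h$ has mean zero, and the two tilts give the label 1 probability $p+\epsilon$ and $p-\epsilon$.

An equal mixture of the two tilts hides $y$ from the first-order probabilities, but not from the pairwise ones. We hide it from higher orders by occasionally concentrating part of the sample in a few cells.

**Lemma 1 (Masking).** *There is an absolute $c_0>0$ such that, if $1\le k\le K$ and $\epsilon\le c_0/k^2$, there are distributions $\Pi_y$, $y\in\mathcal Y_+\cup\mathcal Y_-$, with the following properties.*

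1. *The designs $P_{\Pi_y}$ have the same inclusion probabilities up to order $k$.*
2. *$\Pi_y$ gives mass at least $1/4$ to each of $\mu_y^+$ and $\mu_y^-$.*
3. *$\Delta(P_{\Pi_y})\le1+CK\epsilon^2\sigma_k$, where $\sigma_1=1$ and $\sigma_k=k^2\log K$ for $k\ge2$.*

All proofs are in Appendix A.

### 3.2 A Filtered Doubly-Robust Estimator

By the minimax theorem, an upper bound needs only one estimator for each prior on designs and rewards. Let $u(f)$ be the average of $f$ over $X$, and set $\langle f,g\rangle=u(fg)$ and $\|f\|^2=u(f^2)$. We first find a small, nearly convex model class whose residuals have no preferred direction.

**Lemma 2 (Model class).** *Let $r$ be a random element of $[0,1]^X$ taking finitely many values, and let $0<\gamma<1$. There are a set $\mathcal F\subset[0,1]^X$ with $\log|\mathcal F|\le C\gamma^{-6}$ and a map $r\mapsto f_r\in\mathcal F$ such that*

1. *$\langle r-f_r,g-f_r\rangle\le2\gamma$ for all $r$ and all $g\in\mathcal F$;*
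2. *$\mathbb E\langle r-f_r,v\rangle^2\le4\gamma^2\|v\|^2$ for all $v\in\mathbb R^X$.*

Take $\gamma=K^{-1/7}$, and define
$$\xi_r=\tfrac12\big(r-f_r-u(r-f_r)\big),\qquad \kappa(x,x')=\mathbb E[\xi_r(x)\xi_r(x')].$$

Next we convert the sample into one with replacement. Let $V_1,\dots,V_K$ list $S$ in uniformly random order, and let $n=\lfloor K/2\rfloor$. Independently, draw $Y_1,\dots,Y_{2n}$ i.i.d. uniformly from $X$. Put $Z_t=V_i$ if $Y_t$ is the $i$th distinct value to appear. Every $Z_t$ lies in $S$, so its reward is observed.

On the first half, fit
$$\hat f\in\arg\min_{g\in\mathcal F}\sum_{t\le n}\big(r(Z_t)-g(Z_t)\big)^2 .$$
On the second half, $J=\{n+1,\dots,2n\}$, form the matrix $A=(\kappa(Z_s,Z_t)/n)_{s,t\in J}$. For $k\ge2$, let $\nu=\lfloor k/2\rfloor$, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and set
$$\psi(x)=\frac{1-T_\nu(1-2x)}{2\nu^2x},\qquad w=\psi(A)\mathbf 1 .$$
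The estimator is
$$\frac{\widehat{\mathrm{Pop}}_{\rm F}}N=u(\hat f)+\frac1n\sum_{t\in J}w_t\big(r(Z_t)-\hat f(Z_t)\big).\tag{1}$$
The weights discount groups of draws with strongly correlated residuals, such as those produced by a mask.

### 3.3 Surprisal Weighting

If the design is known, so is the conditional law $p_t$ of $V_t$ given $V_1,\dots,V_{t-1}$. Fix a real $M\in[K,N]$, and put $m_t=M-t+1$, $\eta=\sum_{t\le K}1/m_t$ and $\tilde r=r-\frac12$. Let $\omega(z)=1-\log z$ for $0<z\le1$, and $\omega(z)=1/z$ for $z>1$. Define
$$\widehat{\mathrm{Pop}}_{\rm S}=\frac N2+\frac1\eta\sum_{t=1}^K\bigg(\omega\big(m_tp_t(V_t)\big)\,\tilde r(V_t)+\frac1{m_t}\sum_{s<t}\tilde r(V_s)\bigg).\tag{2}$$
An unlikely arm is thus weighted by its surprisal instead of its inverse propensity. The resulting bound on the bias is affine in $H(S)$.

## 4 Error Bounds

Define
$$\rho_0=\rho_1=\sqrt{\frac{1+D}K},\qquad \rho_k=\frac1{\sqrt K}+\frac DK+\frac1k\sqrt{\frac D{K\log K}}\quad(k\ge2).$$
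The first two propositions are our main result.

**Proposition 1 (Lower bound).** *If $N\ge K^5$ and $0\le D\le K$, then $\mathcal E_k(D)\ge c\rho_k$ for every $0\le k\le K$.*

**Proposition 2 (Upper bound).** *If $N\ge K$ and $0\le D\le K$, then $\mathcal E_k(D)\le C\rho_k$ for every $0\le k\le2K^{1/15}$.*

When the design is known, the cost of lost entropy can be given with its leading constant.

**Proposition 3 (Known design).** *For every design, every $r\in[0,1]^X$ and every real $M\in[K,N]$,*
$$\mathbb E\big|\widehat{\mathrm{Pop}}_{\rm S}-\mathrm{Pop}\big|\le\frac{N-M}2+\frac{\log\binom MK-H(S)}{2\eta}+\sqrt{\frac{NM}{eK}} .\tag{3}$$
*If $\log\binom MK=\log\binom NK-D$, then*
$$\frac{N-\lceil M\rceil}2\le N\mathcal E_K(D)\le\frac{N-M}2+\sqrt{\frac{NM}{eK}} .\tag{4}$$
*For all $D\ge0$, we have $\mathcal E_K(D)\le D/(2K)+1/\sqrt{eK}$.*

For $N\ge K^5$ and $D\le K$, these results determine how much entropy can be given up while still guaranteeing the $O(K^{-1/2})$ error of SRS.

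| Inclusion probabilities known | Necessary and sufficient condition |
|---|---|
| None, or first order | $D=O(1)$ |
| Up to order $k$, with $2\le k\le2K^{1/15}$ | $D=O(k^2\log K)$ |
| All orders | $D=O(\sqrt K)$ |

At $D=\sqrt K$, IPW, DR and every other estimator of order 1 have worst-case error $\Omega(K^{-1/4})$, while (2) achieves $O(K^{-1/2})$. By Proposition 1, the latter rate requires order $\Omega(K^{1/4}/\sqrt{\log K})$.

Our designs also show that Propositions 2 and 3 of [7] need a hypothesis beyond exact first-order probabilities. Their proofs bound a sum with weights $\pi(x)\pi(z)-\pi(x,z)$ term by term, which is valid when these weights are nonnegative for $x\ne z$. For constant positive predictions, the stated variance bounds for IPW and DR are below $2N^2/K$. If $L$ divides $N$, our designs for $k=1$ have the required probabilities $\pi(x)=K/N$, and they come within $\beta D$ of maximizing expected predicted reward plus $\beta H(S)$. Nevertheless, once $D$ exceeds a large constant, both estimators have worst-case variance at least $cN^2D/K>2N^2/K$ on this family.

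## 5 Conclusion

For bounded rewards, $N\ge K^5$ and $D\le K$, we found the rate of accuracy that entropy guarantees to estimators of order $k\le2K^{1/15}$ and of order $K$. First-order probabilities do not improve the minimax rate of the sample mean, and a polynomial improvement requires polynomially high order.

We do not know whether $\rho_k$ is attainable for $2K^{1/15}<k<K$, or what the rates at intermediate orders are for smaller populations. The estimator behind Proposition 2 comes from a minimax argument, and we make no claim that it can be computed efficiently.

## Appendix A: Omitted Proofs

We use two classical inequalities repeatedly. The Donsker–Varadhan inequality states that $\mathbb E_PF\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^F$. Markov's polynomial inequality states that a polynomial $g$ of degree at most $k$ satisfies $\max|g'|\le(2k^2/l)\max|g|$ on any interval of length $l$. Throughout, $\phi(z)=z\log z-z+1\ge0$, with $\phi(0)=1$.

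### A.1 Proof of Lemma 1

**From mixtures to designs.** The ordered sample under $P_\Pi$ is exchangeable. Hence the inclusion probability of $j$ given arms is a fixed multiple of $\int\mu(a_1)\cdots\mu(a_j)\,d\Pi$, where $a_1,\dots,a_j$ are their cells. For property 1, it suffices that the $\Pi_y$ agree on polynomials of degree at most $k$.

Given the sequence of cells, each ordered sample has probability at most $(B-K)^{-K}$. Under SRS each has probability at least $N^{-K}$. Using $N\le L(B+1)$ and convexity of KL divergence,
$$\Delta(P_\Pi)\le K\int D_{\rm KL}(\mu\|\bar u)\,d\Pi+K\log\frac{B+1}{B-K}\le K\int D_{\rm KL}(\mu\|\bar u)\,d\Pi+1.\tag{5}$$
Bounding KL divergence by $\chi^2$ divergence gives $D_{\rm KL}(\mu_y^\pm\|\bar u)\le9\epsilon^2$. Let $\Pi_y^0$ be the equal mixture of the point masses at $\mu_y^+$ and $\mu_y^-$. Its mean is $\bar u$, so it proves the lemma for $k=1$. From now on let $k\ge2$.

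**A quadrature rule.** Suppose $g$ has degree at most $k$ and $|g|\le1$ on $[k^{-2},1]$. Markov's inequality gives $|g^{(i)}|\le(3k^2)^i$ there. Taylor expansion at $k^{-2}$ then gives
$$|g^{(i)}(0)|\le\sum_{l\ge0}\frac{(3k^2)^{i+l}k^{-2l}}{l!}=e^3(3k^2)^i .$$
On this finite-dimensional space of polynomials, the dual unit ball of the supremum norm is the convex hull of the signed point evaluations. So there are finitely supported signed measures $\tau_i$ on $[k^{-2},1]$ with
$$\int g\,d\tau_i=[s^i]\,g(s)\quad(\deg g\le k),\qquad\|\tau_i\|\le e^3(3k^2)^i .\tag{6}$$
Here $[s^i]$ extracts a coefficient, and the norm is total variation.

**Imitating the tilt.** For a tuple $a=(a_1,\dots,a_j)$ of cells and $s\in[0,1]$, let
$$\mu_{a,s}=\bar u+\frac sj\sum_{i\le j}(\mathbf e_{a_i}-\bar u),$$
where $\mathbf e_{a_i}$ is a coordinate vector. This is a probability vector, and $D_{\rm KL}(\mu_{a,s}\|\bar u)\le s\log L$ by convexity. For a polynomial $q$ on $\mathbb R^L$ of degree at most $k$, put
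$$G_j(s)=\mathbb E_a\big[h(a_1)\cdots h(a_j)\,q(\mu_{a,s})\big],$$
with the $a_i$ independent and uniform.

Expand $q$ about $\bar u$. Any term that omits one of the vectors $\mathbf e_{a_i}-\bar u$ has expectation zero, because $h$ has mean zero. Also $\mathbb E[h(a_i)(\mathbf e_{a_i}-\bar u)]=h\bar u=:v$. Thus $s^j$ divides $G_j$, and $[s^j]G_j=j^{-j}\partial_v^jq(\bar u)$. Taylor's formula and (6) give
$$\int q\,d\Pi_y^0-q(\bar u)=\sum_j\frac{\epsilon^j}{j!}\partial_v^jq(\bar u)=\sum_j\frac{(j\epsilon)^j}{j!}\int\frac{G_j(s)}s\,d\tau_{j-1}(s)=\int q\,d\Lambda_y .\tag{7}$$
The sums run over even $j$ with $2\le j\le k$. The signed measure $\Lambda_y$ is obtained by placing, for each triple $(j,a,s)$, the mass
$$\frac{(j\epsilon)^j}{j!}\cdot\frac{h(a_1)\cdots h(a_j)}{L^j}\cdot\frac{\tau_{j-1}(\{s\})}s$$
at $\mu_{a,s}$. Taking $q=1$ shows that $\Lambda_y$ has total mass zero.

**Restoring positivity.** Define $R$ like $\Lambda_y$, with $3^j$ in place of $h(a_1)\cdots h(a_j)$ and $|\tau_{j-1}|$ in place of $\tau_{j-1}$. Then $R$ does not depend on $y$, and $0\le R-\Lambda_y\le2R$. Since $j^j/j!\le e^j$, the masses of $R$, each multiplied by its $s$, sum to at most
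$$\sum_{j\ge2}(3e\epsilon)^je^3(3k^2)^{j-1}\le C\epsilon^2k^2\tag{8}$$
when $c_0$ is small. As $s\ge k^{-2}$, we also have $\|R\|\le C\epsilon^2k^4\le1$ for small $c_0$. Set
$$\Pi_y=\frac{\Pi_y^0+R-\Lambda_y}{1+\|R\|}.$$
This is a probability distribution with property 2. By (7),
$$\int q\,d\Pi_y=\frac{q(\bar u)+\int q\,dR}{1+\|R\|}$$
for every $y$, which gives property 1. By (8), $\int D_{\rm KL}(\mu\|\bar u)\,d\Pi_y\le9\epsilon^2+C\epsilon^2k^2\log L$. Together with (5), this gives property 3. ∎

### A.2 Proof of Lemma 2

For $\mathcal K\subset\mathbb R^X$, let $W(\mathcal K)=\mathbb E\sup_{f\in\mathcal K}\langle G,f\rangle$, where $G$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. We use two facts from [19, Chapter 7]. By the Sudakov–Fernique inequality, a 1-Lipschitz map does not increase $W$. By Sudakov's minoration, a compact $\mathcal K$ contains a $\gamma$-net whose log-cardinality is at most $CW(\mathcal K)^2/\gamma^2$.

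Start with $\mathcal K=\{0\}$, and let $f_r^*$ denote the projection of $r$ onto the current compact convex set $\mathcal K$. If some unit vector $v$ has $\mathbb E\langle r-f_r^*,v\rangle^2>\gamma^2$, replace $\mathcal K$ by
$$\operatorname{conv}\{\operatorname{clip}(f+sv):f\in\mathcal K,\ |s|\le1\},$$
where clip truncates each coordinate to $[0,1]$. Choosing $f=f_r^*$ and $s=\langle r-f_r^*,v\rangle$ shows that the squared distance from $r$ falls by at least $s^2$. Its expectation is initially at most 1, so there are at most $\gamma^{-2}$ replacements.

Adding the segment increases $W$ by at most 1. Clipping and taking the convex hull do not increase it. The final set therefore has $W\le\gamma^{-2}$, and it contains a $\gamma$-net $\mathcal F$ with $\log|\mathcal F|\le C\gamma^{-6}$.

Choose $f_r\in\mathcal F$ within $\gamma$ of $f_r^*$. Property 2 follows from the stopping rule and the triangle inequality. For property 1, write
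$$\langle r-f_r,g-f_r\rangle=\langle r-f_r^*,g-f_r^*\rangle+\langle f_r^*-f_r,g-f_r^*\rangle+\langle r-f_r,f_r^*-f_r\rangle .$$
The first term is nonpositive by convexity, and each of the others is at most $\gamma$. ∎

### A.3 Proof of Proposition 1

**The term $K^{-1/2}$.** Use SRS. Let $p=\frac12\pm\frac1{8\sqrt K}$ with a random sign, and let the rewards be independent Bernoulli$(p)$. By Pinsker's inequality, the two laws of the observation are within total variation distance $1/2$. Given the observation and the sign, the two possible conditional means of Pop differ by $(N-K)/(4\sqrt K)$. Jensen's inequality gives an average error of at least $(N-K)/(16\sqrt K)$, so $\mathcal E_k(D)\ge c/\sqrt K$.

This proves the proposition for $D<16$. Assume from now on that $16\le D\le K$.

**The term $D/K$.** Let $M\in[K,N]$ solve $\log\binom MK=\log\binom NK-D$. SRS on a fixed set of $\lceil M\rceil$ arms has deficit at most $D$. The other arms may have rewards all 0 or all 1, so $N\mathcal E_k(D)\ge(N-\lceil M\rceil)/2$. Moreover,
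$$D=\sum_{t=0}^{K-1}\log\frac{N-t}{M-t}\le K\log\frac{N-K+1}{M-K+1}.$$
Hence $N-\lceil M\rceil\ge(N-K+1)(1-e^{-D/K})-1\ge cND/K$.

**The remaining term.** Since $\mathcal E_0\ge\mathcal E_1$, it remains to show for $k\ge1$ that $\mathcal E_k(D)\ge c\epsilon_*$, where $\epsilon_*=c_1\sqrt{D/(K\sigma_k)}$ and $c_1$ is a small absolute constant. This already follows from the two bounds above if $\epsilon_*<1/L$, or if $k\ge2$ and $k>\sqrt{K/D}$.

In all other cases $1/L\le\epsilon_*\le c_1/k^2$. Round $\epsilon_*$ down to a multiple $\epsilon\ge\epsilon_*/2$ of $1/L$. For small $c_1$, Lemma 1 applies and gives $\Delta(P_{\Pi_y})\le1+Cc_1^2D\le D$.

Choose a random sign and then $y$ uniformly from $\mathcal Y_\pm$. Give each arm the label of its cell as its reward, and sample from $P_{\Pi_y}$. The estimator receives the same table for every $y$.

With probability at least $1/4$, the vector $\mu$ is the tilt that gives label 1 probability exactly $1/2$. The $K$ observed labels are then independent fair bits. Given these bits, each drawn cell is uniform among the at least $L/3$ cells with its label, independently of the other draws. The drawn cells are therefore distinct with probability at least $1-3\binom K2/L\ge1/2$. After averaging over $y$, all tuples of distinct cells are equally likely, by symmetry.

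Let $Q$ be the law of $K$ uniform arms from $K$ distinct uniform cells, carrying independent fair labels. We have shown that, for either sign, the law of the observation is at least $Q/8$. The two values of Pop differ by $2\epsilon LB\ge\epsilon N$. The average error is therefore at least $\epsilon N/16$. ∎

### A.4 Proof of Proposition 2

For $k\le1$, let $F$ be the error of the sample mean. Under SRS, Hoeffding's bound for sampling without replacement [14] gives $\mathbb Ee^{\theta|F|}\le2e^{\theta^2/(8K)}$ for $\theta>0$. Applying Donsker–Varadhan and optimizing $\theta$ gives $\mathbb E_P|F|\le\sqrt{(D+\log2)/(2K)}$.

Now let $2\le k\le2K^{1/15}$ and $\delta=(1+D)/K$. With $\gamma=K^{-1/7}$,
$$k^2\gamma\log K\le C,\qquad k^2\le4\sqrt K .\tag{9}$$

**Reduction to a prior.** We may take $r\in\{0,1\}^X$. Indeed, the estimator can replace each observed reward by an independent Bernoulli variable with that mean. This simulates rounding the whole population, which changes $u(r)$ by at most $1/(2\sqrt N)$ in expectation.

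Fix the table of order $k$, and let $\mathcal C$ be the set of designs with this table and deficit at most $D$. There are finitely many possible observations, so the $[0,1]$-valued estimators of $u(r)$ form a compact convex set. On it the risk is convex and continuous. The minimax theorem [10] says that the minimax risk then equals the supremum of the Bayes risks over finitely supported priors. Randomization, and values outside $[0,1]$, cannot lower a Bayes risk.

It therefore suffices to fix such a prior on $(P,r)\in\mathcal C\times\{0,1\}^X$ and bound the average error of (1). Note that $P$ and $r$ may be dependent.

**Properties of the draws.** Under SRS the $Z_t$ are i.i.d. uniform. By data processing, their law under any $P\in\mathcal C$ has KL divergence at most $D$ from the i.i.d. uniform law. Put
$$z_t(x)=N\,\mathbb P(Z_t=x\mid P,Z_1,\dots,Z_{t-1}),\qquad\zeta_t=u(\phi(z_t)).$$
The chain rule gives
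$$\sum_t\mathbb E\zeta_t\le D.\tag{10}$$
Any $j$ of the $V_i$ take given distinct values $x_1,\dots,x_j$ with probability $\pi(\{x_1,\dots,x_j\})(K-j)!/K!$. Hence *the joint law of any $k$ or fewer of the $Z_t$ is the same for all $P\in\mathcal C$.*

**Decomposing the error.** On $\mathbb R^J$, use $\langle a,b\rangle_J=\frac1n\sum_{t\in J}a_tb_t$ and its norm $\|\cdot\|_J$. Identify a function on $X$ with its values at $(Z_t)_{t\in J}$. We have $|\xi_r|\le1$ and $u(\xi_r)=0$. Property 2 of Lemma 2, applied to $v-u(v)$, gives
$$\mathbb E\langle\xi_r,v\rangle^2\le\gamma^2\|v\|^2.\tag{11}$$
Put $d=f_r-\hat f+u(r-f_r)$, so that $|d|\le2$ and $r-\hat f=2\xi_r+d$. Then
$$\frac{\widehat{\mathrm{Pop}}_{\rm F}-\mathrm{Pop}}N=2\langle w,\xi_r\rangle_J+\langle w-\mathbf 1,d\rangle_J+\big(\langle\mathbf 1,d\rangle_J-u(d)\big).\tag{12}$$

**Step 1: the fitted model.** Fix $(P,r)$, and let $\ell_g=(r-g)^2-(r-f_r)^2$ for $g\in\mathcal F$. Then $|\ell_g|\le1$ and $u(\ell_g^2)\le4\|g-f_r\|^2$. By property 1 of Lemma 2, $u(\ell_g)\ge\|g-f_r\|^2-4\gamma$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
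$$u(e^{-\ell_g/8})\le\exp\big(\gamma/2-\|g-f_r\|^2/16\big).$$
Because $\sum_{t\le n}\ell_{\hat f}(Z_t)\le0$,
$$e^{n\|\hat f-f_r\|^2/16}\le\sum_{g\in\mathcal F}\exp\bigg(\frac{n\|g-f_r\|^2}{16}-\frac18\sum_{t\le n}\ell_g(Z_t)\bigg).$$
Under i.i.d. uniform draws, the right side has mean at most $|\mathcal F|e^{n\gamma/2}$. Donsker–Varadhan gives
$$\mathbb E\|\hat f-f_r\|^2\le\frac{16(D+\log|\mathcal F|)}n+8\gamma .$$
Now average over the prior. We have $\log|\mathcal F|\le C\gamma K$ and $\mathbb E[u(r-f_r)]^2\le4\gamma^2$, so $\mathbb E\|d\|^2\le C(\delta+\gamma)$.

**Step 2: evaluating $d$ on the second half.** The function $d$ is determined by $r$ and $Z_1,\dots,Z_n$. We use Fenchel's inequality $zs\le\phi(z)+e^s-1$. With $s=1$ it gives $u(z_td^2)\le4\zeta_t+2\|d\|^2$. By (10) and Step 1,
$$\mathbb E\|d\|_J^2\le C(\delta+\gamma).\tag{13}$$
With $s=\pm\theta d$ and $0<\theta\le\frac12$, it gives $|u(z_td)-u(d)|\le\zeta_t/\theta+\theta\|d\|^2$. For $t\in J$, the variables $d(Z_t)-u(z_td)$ are martingale differences with variance at most 4. Taking $\theta=\frac12\sqrt{\delta/(\delta+\gamma)}$, we obtain
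$$\mathbb E\big|\langle\mathbf 1,d\rangle_J-u(d)\big|\le C\Big(K^{-1/2}+\sqrt{\delta(\delta+\gamma)}\Big).\tag{14}$$

**Step 3: separating the concentrated draws.** Let $r'$ be a copy of $r$ that is independent of everything else. For every vector $a\in\mathbb R^J$,
$$\langle a,Aa\rangle_J=\mathbb E_{r'}\langle a,\xi_{r'}\rangle_J^2 .\tag{15}$$
In particular, the eigenvalues of the symmetric matrix $A$ lie in $[0,1]$.

Let $\lambda=e/\gamma$, and for $t\in J$ put $b_t=\mathbf 1\{z_t(Z_t)>\lambda\}$ and $a_t=1-b_t$. For $z>\lambda$ we have $\phi(z)\ge z\log(1/\gamma)$. Therefore (10) gives
$$\mathbb E\|b\|_J^2\le C\delta/\log K.\tag{16}$$
Let $v_t=z_t\mathbf 1\{z_t\le\lambda\}-1$. Since $\phi(1)=\phi'(1)=0$, $\phi''\ge1/\lambda$ on $(0,\lambda]$, and $\phi\ge1$ beyond $\lambda$, we have $\|v_t\|^2\le2\lambda\zeta_t$.

Given $P$, $r'$ and the earlier draws, $a_t\xi_{r'}(Z_t)$ has mean $\langle\xi_{r'},v_t\rangle$ and variance at most 1. Split $\langle a,\xi_{r'}\rangle_J$ into its martingale part and the average of these means. As $v_t$ is independent of $r'$, (10), (11) and (15) give
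$$\mathbb E\langle a,Aa\rangle_J\le\frac2n+\frac{4\gamma^2\lambda D}n\le C\Big(\frac1K+\gamma\delta\Big).\tag{17}$$

**Step 4: the filter.** The polynomial $\psi$ has degree $\nu-1$ and satisfies
$$\psi(\sin^2\theta)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2 .$$
So $\psi(0)=1$, and on $[0,1]$ we have $0\le\psi\le1$ and $x\psi(x)\le\nu^{-2}$. Markov's inequality gives $1-\psi(x)\le2\nu^2x$. Consequently,
$$x\psi(x)^2\le\min(x,\nu^{-2}),\qquad(1-\psi(x))^2\le\min(2\nu^2x,1).$$
Apply these bounds to the spectrum of $A$, writing $\mathbf 1=a+b$. By (9), (16) and (17),
$$\mathbb E\langle w,Aw\rangle_J\le2\,\mathbb E\langle a,Aa\rangle_J+\frac2{\nu^2}\mathbb E\|b\|_J^2\le C\Big(\frac1K+\frac\delta{k^2\log K}\Big),\tag{18}$$
$$\mathbb E\|w-\mathbf 1\|_J^2\le4\nu^2\,\mathbb E\langle a,Aa\rangle_J+2\,\mathbb E\|b\|_J^2\le C\Big(\frac{k^2}K+\delta\Big).\tag{19}$$

**Step 5: decoupling the design from the rewards.** For fixed $r'$, the quantity $\langle w,\xi_{r'}\rangle_J$ is a fixed linear combination of the products
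$$\xi_{r'}(Z_{t_0})\,\kappa(Z_{t_0},Z_{t_1})\cdots\kappa(Z_{t_{i-1}},Z_{t_i}),\qquad i\le\nu-1 .$$
Each term of its square involves at most $2\nu\le k$ draws. Hence $\mathbb E_P\langle w,\xi_{r'}\rangle_J^2$ is the same for all $P\in\mathcal C$. Replacing $r$ by its independent copy therefore leaves this second moment unchanged:
$$\mathbb E\langle w,\xi_r\rangle_J^2=\mathbb E\langle w,\xi_{r'}\rangle_J^2=\mathbb E\langle w,Aw\rangle_J .\tag{20}$$

**Combining the bounds.** Bound the first term of (12) by (18) and (20), the second by Cauchy–Schwarz with (13) and (19), and the third by (14). The average error is at most
$$C\bigg(\frac1{\sqrt K}+\frac1k\sqrt{\frac\delta{\log K}}+\sqrt{\Big(\frac{k^2}K+\delta\Big)(\delta+\gamma)}\bigg).$$
The last square root is at most $k^2/K+2\delta+\sqrt{k^2\gamma/K}+\sqrt{\gamma\delta}$. By (9), the whole expression is at most $C\rho_k$. ∎

### A.5 Proof of Proposition 3

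Let $X^{(t)}=X\setminus\{V_1,\dots,V_{t-1}\}$. From (2),
$$\widehat{\mathrm{Pop}}_{\rm S}-\mathrm{Pop}=\frac1\eta\sum_tU_t,\qquad U_t=\omega\big(m_tp_t(V_t)\big)\tilde r(V_t)-\frac1{m_t}\sum_{x\in X^{(t)}}\tilde r(x).$$
Read $z\omega(z)$ and $z\omega(z)^2$ as 0 at $z=0$. For all $z\ge0$ we have $0\le1-z\omega(z)\le\phi(z)$ and $z\omega(z)^2\le4/e$. Since $|\tilde r|\le\frac12$, the first bound gives
$$\big|\mathbb E[U_t\mid V_{<t}]\big|\le\frac1{2m_t}\sum_{x\in X^{(t)}}\phi\big(m_tp_t(x)\big)=\frac{N-M}{2m_t}+\frac{\log m_t-H(p_t)}2 .$$
The second gives $\operatorname{Var}(U_t\mid V_{<t})\le N/(em_t)$.

We have $\sum_t\log m_t=\log\binom MK+\log K!$, and the chain rule gives $\sum_t\mathbb EH(p_t)=H(S)+\log K!$. The conditional means therefore contribute at most the first two terms of (3). The remaining martingale has variance at most $N/(e\eta)$, and $\eta\ge K/M$. This proves (3), and with it the upper bound in (4).

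For the lower bound in (4), use SRS on a fixed set of $\lceil M\rceil$ arms, with the other rewards all 0 or all 1.

Finally, choose $M$ as in (4), or $M=K$ if $D>\log\binom NK$. Every design of deficit at most $D$ then has $H(S)\ge\log\binom MK$. Also
$$D\ge\log\binom NK-\log\binom MK\ge K\log\frac NM,$$
so $N-M\le ND/K$. Substituting into (3) gives the last claim. ∎
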